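# Minimax Label Complexity of Kernel Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral regularized two-sample test of Hagrass, Sriperumbudur and Li estimates a covariance operator from observations whose sample of origin plays no role. We ask how far its separation rate can be improved when a test sees $n$ pooled observations and looks up the origin, or label, of only $m$ of them. We consider their alternatives, with smoothness index $\theta$ and eigenvalues at most $i^{-\beta}$, $\beta>1$, in the worst case over bounded kernels. First, for $\theta\ge\frac12$ and every $n\ge m$, the minimax separation with adaptively chosen labels is $(m\sqrt{\log n})^{-\frac{4\theta\beta}{4\theta\beta+1}}+m^{-1}$, up to powers of $\log m$. Two rounds of labeling attain this rate, whereas one round can be polynomially worse. Second, for every $\theta>0$, we determine the number of random labels and of chosen labels needed, up to powers of $\log n$. Third, with uniformly bounded eigenfunctions and $\theta\le\frac1{4\beta}$, a range left open by those authors, the fully labeled problem has minimax separation $n^{-\frac{\theta(2\beta+1)}{2\theta+1}}$, up to powers of $\log n$.

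## 1 Introduction

Let $P$ and $Q$ be probability measures on a space $\mathcal X$, and consider testing $H_0:P=Q$ against $H_1:P\ne Q$. On general domains the standard tool is the maximum mean discrepancy (Gretton et al., 2012). Hagrass et al. (2024) improved on it by whitening the difference of the kernel mean elements with a regularized covariance operator.

Write $R=\frac{P+Q}2$ and $u=\frac{dP}{dR}-1$, and let $\mathcal T$ be the centered integral operator of the kernel on $L^2(R)$. Suppose $u\in\mathrm{Ran}(\mathcal T^\theta)$ and the eigenvalues of $\mathcal T$ are $O(i^{-\beta})$. With $n$ observations, their test detects
$$\|u\|_{L^2(R)}^2\gtrsim n^{-\frac{4\theta\beta}{4\theta\beta+1}}\tag{1.1}$$
if $\theta>\frac12-\frac1{4\beta}$. For uniformly bounded eigenfunctions, $\theta>\frac1{4\beta}$ suffices. They give matching lower bounds for $\theta\ge\frac12$ and $\theta\geq\frac1{4\beta}$, respectively, and their Remark 4.5(ii) leaves the other values of $\theta$ open.

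Their test uses the data in two ways. The mean elements require knowing which sample each observation came from, while the covariance operator requires only draws from $R$. Hagrass and Sriperumbudur (2026) accordingly analyze the test both with free covariance samples and with sample splitting. Unlabeled draws have a further use, since a test can inspect them to decide which labels to request. The goal of this paper is to find how much these two uses can improve (1.1).

Two-sample testing with costly labels was proposed by Li et al. (2022), who train a classifier on some labels and then request those of the points with extreme predictions. Li et al. (2023) give a sequential version, and Lee et al. (2026) construct a kernel test that uses unlabeled covariates. We know of no published minimax theory for chosen labels under a source condition.

### Contributions

*(i)* For $\theta\ge\frac12$ and pools of every size, Theorems 3.1 and 3.2 determine, up to logarithms of the separation, the number of labels needed when they are random, chosen in one round, or chosen adaptively. The exponent in (1.1), measured in labels, cannot be improved unless the pool is exponentially large in a power of the label budget. For larger pools the rate moves continuously to $1/m$.

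*(ii)* For every $\theta>0$, Theorems 4.1 and 4.2 determine the number of labels up to powers of $\log n$. For rough alternatives, choosing the labels can give a polynomial saving even with a pool of polynomial size. With uniformly bounded eigenfunctions it saves at most a power of $\log n$.

*(iii)* Corollary 4.3 gives the minimax exponent for uniformly bounded eigenfunctions when $\theta\le\frac1{4\beta}$. Below this threshold (1.1) is unattainable, but the guarantee of Hagrass et al. (2024) can be improved polynomially.

The upper bounds hold for every bounded continuous kernel. The lower bounds hold for a kernel that we construct, against all tests of the stated type.

## 2 Definitions & Notation

We assume throughout:

$(A_0)$ $\mathcal X$ is second countable, and $K$ is a continuous kernel with RKHS $\mathscr H$ and $\sup_xK(x,x)\le1$.

Let $\mathfrak I:\mathscr H\to L^2(R)$, $f\mapsto f-\mathbb E_Rf$, and $\mathcal T=\mathfrak I\mathfrak I^*$. Denote the positive eigenvalues of $\mathcal T$, possibly finitely many, by $\lambda_1\ge\lambda_2\ge\cdots$. Let $\tilde\phi_i$ be corresponding orthonormal eigenfunctions and $\phi_i=\mathfrak I^*\tilde\phi_i/\lambda_i$. For $\theta>0$, $\beta>1$ and $0<\Delta\le1$, define
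$$\mathcal P_\Delta=\big\{(P,Q):\ \lambda_i\le i^{-\beta},\ \ u\in\mathrm{Ran}(\mathcal T^\theta),\ \ \|\mathcal T^{-\theta}u\|_{L^2(R)}\le1,\ \ \|u\|^2_{L^2(R)}\ge\Delta\big\}.$$
Fix $A\ge2$. The subclass $\mathcal P^b_\Delta$ consists of the pairs whose eigenfunctions can be chosen so that $\sup_i\sup_{x\in\mathcal X}|\phi_i(x)|\le A$.

The data are i.i.d. pairs $(Z_i,\epsilon_i)_{i=1}^n$. The label $\epsilon_i$ is a fair sign, and $Z_i\sim P$ if $\epsilon_i=1$, while $Z_i\sim Q$ otherwise. Thus $Z_i\sim R$ and $\mathbb E(\epsilon_i|Z_i)=u(Z_i)$. A test, possibly randomized, sees the *pool* $(Z_i)_{i=1}^n$ and reads at most $m$ labels, $1\le m\le n$.

- A *random-label* test reads the first $m$ labels.
- A *one-round* test chooses the labels from the pool alone.
- A *two-round* test may choose a second batch after seeing the first.
- An *adaptive* test chooses each label using all earlier ones.

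Fix $\alpha,\delta>0$ with $\alpha+\delta<1$. A test *detects* a class if its Type-I error is at most $\alpha$ whenever $P=Q$ and its Type-II error is at most $\delta$ throughout the class. Tests may depend on $K,\theta,\beta$ and $\Delta$.

We write
$$d=\Delta^{-\frac1{2\theta\beta}},\qquad L=\log\frac1\Delta,\qquad\Lambda=\log n,\qquad\Phi(x)=(K(\cdot,x),1)\in\mathscr H\oplus\mathbb R.$$
Here $d$ is the effective dimension at separation $\Delta$. Constants $c,C,\kappa>0$ depend only on $\alpha,\delta,\theta,\beta,A$ and may change between occurrences. For a probability vector $r$ on $[n]=\{1,\dots,n\}$, we write $r(f)=\sum_ir_if_i$ and $\|r\|_\infty=\max_ir_i$.

## 3 Smooth alternatives and pools of any size

In this section $\theta\ge\frac12$. Put $k=\min\{\log n,d\}$ and
$$m_{\rm rand}=\frac{\sqrt d}\Delta,\qquad m_{\rm one}=\frac1\Delta\min\Big\{\sqrt d,\frac dk\Big\},\qquad m_{\rm ad}=\frac1\Delta\sqrt{\frac dk}.$$

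**Theorem 3.1** (Lower bounds–smooth case). *Let $\theta\ge\frac12$. There is a kernel satisfying $(A_0)$ such that, for all sufficiently small $\Delta$ and all $n\ge3$, the class $\mathcal P^b_\Delta$ is detected by no random-label test with $m\le L^{-3}m_{\rm rand}$, no one-round test with $m\le L^{-3}m_{\rm one}$, and no adaptive test with $m\le L^{-3}m_{\rm ad}$.*

**Theorem 3.2** (Upper bounds–smooth case). *Let $\theta\ge\frac12$ and suppose $(A_0)$ holds. For all sufficiently small $\Delta$ and all $n\ge m$, the class $\mathcal P_\Delta$ is detected by a random-label test if $m\ge L^\kappa m_{\rm rand}$, by a one-round test if $m\ge L^\kappa m_{\rm one}$, and by a two-round test if $m\ge L^\kappa m_{\rm ad}$.*

The gap between the two theorems does not depend on $n$, so they identify the dependence on $\log n$ for large pools.

**Corollary 3.3** (Minimax separation–smooth case). *Let $\theta\ge\frac12$. In the worst case over kernels satisfying $(A_0)$, and up to powers of $\log m$, the minimax separation for either class is*
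$$(m\sqrt{\log n})^{-\frac{4\theta\beta}{4\theta\beta+1}}+\frac1m$$
*for adaptive tests, and*
$$\min\Big\{m^{-\frac{4\theta\beta}{4\theta\beta+1}},\ (m\log n)^{-\frac{2\theta\beta}{2\theta\beta+1}}\Big\}+\frac1m$$
*for one-round tests.*

**Remark 3.1.** *(i)* If $\log n=m^{o(1)}$, no strategy improves the exponent in (1.1). If $\log n=\sqrt d$, one round still needs about $d^{1/2}/\Delta$ labels, while two rounds need about $d^{1/4}/\Delta$. Further rounds gain at most a power of $L$.

*(ii)* The one-round test adds Gaussian noise to the whitened feature of a random pool point, and requests labels from the posterior distribution of that point. This is the decomposition of Eldan (2020), in the form given by El Alaoui and Montanari (2022).

*(iii)* The two-round test tilts this posterior by an estimate of $u$, in the spirit of Li et al. (2022). For an arbitrary $R$, the tilt may move most of the mass to rare points that carry no signal. We show that such a movement forces a certain Fisher information matrix to be large in the signal direction. That matrix has trace $O(\log n)$, and can therefore be used to build another set of requests that detects the alternative.

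*(iv)* The adaptive lower bound involves the product of an operator norm and a trace. The same product governs interactive testing under information constraints in Acharya et al. (2022).

## 4 Alternatives of any smoothness

When $\theta$ is small, the pool may be too small to estimate the covariance in $d$ directions. Define
$$\Gamma(D)=\frac1\Delta\max\big\{\sqrt d,\ d^\beta D^{\frac12-\beta}\big\},\qquad D_n=\max\{n^{1/\beta},\,n\Delta\},\qquad\Gamma_{\rm ad}=\max\Big\{\Gamma(n),\ \frac{D_n}n\Gamma(D_n)\Big\}.$$
In the proofs, $\Gamma(D)$ is the number of random labels needed when $D$ directions can be whitened. A pool of size $n$ always allows whitening about $D_n$ directions, outside a set that carries little signal.

**Theorem 4.1** (Lower bounds–any smoothness). *Let $\theta>0$. There is a kernel satisfying $(A_0)$ such that the following hold for all sufficiently large $n$ and all $\Delta$.*

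*(i) No random-label test with $m\le\Lambda^{-\kappa}\Gamma(D_n)$ detects $\mathcal P_\Delta$.*

*(ii) No adaptive test with $m\le\Lambda^{-\kappa}\Gamma(n)$ detects $\mathcal P^b_\Delta$.*

*(iii) No adaptive test detects $\mathcal P_\Delta$ if $n\le\Lambda^{-\kappa}\Gamma(D_n)$ or $m\le\Lambda^{-\kappa}\Gamma_{\rm ad}$.*

**Theorem 4.2** (Upper bounds–any smoothness). *Let $\theta>0$, $n\geq m$, and suppose $(A_0)$ holds. The following hold with a constant $C$ that can be taken proportional to $\alpha^{-1/2}$.*

*(i) A random-label test detects $\mathcal P_\Delta$ if $m\ge C\,\Gamma(D_n)$.*

*(ii) A random-label test detects $\mathcal P^b_\Delta$ if $m\ge C\,\Gamma(n)$.*

*(iii) A one-round test detects $\mathcal P_\Delta$ if $n\ge C\,\Gamma(D_n)$ and $m\ge C\,\Gamma_{\rm ad}$. When $\beta=\frac32$, the second condition is $m\ge C\Lambda^7\Gamma_{\rm ad}$.*

**Corollary 4.3** (Minimax separation–bounded eigenfunctions). *Let $\theta>0$. In the worst case over kernels satisfying $(A_0)$, and up to powers of $\log n$, the minimax separation for $\mathcal P^b_\Delta$ is*
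$$m^{-\frac{4\theta\beta}{4\theta\beta+1}}+\big(m\,n^{\beta-\frac12}\big)^{-\frac{2\theta}{2\theta+1}}$$
*for each type of test. For two fully labeled samples of sizes $N\asymp M$ and $\theta\le\frac1{4\beta}$, it is $(N+M)^{-\frac{\theta(2\beta+1)}{2\theta+1}}$, up to powers of $\log(N+M)$.*

**Remark 4.1.** *(i)* For $\theta<\frac1{4\beta}$,
$$2\theta\beta<\frac{\theta(2\beta+1)}{2\theta+1}<\frac{4\theta\beta}{4\theta\beta+1}.$$
The first exponent is that of Hagrass et al. (2024, Corollary 4.4). Their threshold $\frac1{4\beta}$ is therefore a true change of regime.

*(ii)* Take $\beta=2$ and $\theta=\frac14$. Up to logarithms, the smallest pool with which $\mathcal P_\Delta$ can be detected has size $\Delta^{-12/7}$. With this pool, a random-label test needs about $\Delta^{-12/7}$ labels, whereas about $\Delta^{-3/2}$ chosen labels are necessary and sufficient.

*(iii)* The lower bound places the signal in a direction of low variance that the pool does not reveal. Such negatively spiked models appear in Bandeira et al. (2020). The cost of an unknown covariance for estimating signal strength was studied by Verzelen and Gassiat (2018) and Kong and Valiant (2018).

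## 5 Discussion

For smooth alternatives, the spectral regularized test already has the best possible exponent in the number of labels unless the pool is extremely large. For rough alternatives, unlabeled observations help through the covariance. If the eigenfunctions are not uniformly bounded, they also help by locating the regions of high leverage.

Three questions remain. (i) The logarithmic factors are not determined. (ii) For $\theta<\frac12$, our bounds differ by powers of $\log n$, so they do not settle the case of exponentially large pools. (iii) The lower bounds are worst-case over kernels, and a particular kernel on a low-dimensional domain may allow larger savings.

## 6 Proofs

The lower bounds use the mixture method of Ingster (1987) and two common devices.

First, each construction is a finite subset of a Euclidean unit ball with the linear kernel. Countably many are needed. Placing them in orthogonal subspaces of $\ell^2$ gives one kernel satisfying $(A_0)$, and the functions $\phi_i$ of each construction vanish on the others.

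Second, we generate a label from a real number $y$ by drawing a sign with mean $\max\{-1,\min\{y,1\}\}$. If $y$ is symmetric, the label is fair. If $y\sim N(u,\sigma^2)$ with $|u|\le\frac12$ and $\sigma\le1$, its mean is within $e^{-1/(8\sigma^2)}$ of $u$. Revealing $y$ in place of the label can only help a test.

### 6.1 Proof of Theorem 3.1

Limits are taken as $\Delta\to0$, uniformly in $m$ and $n$. Since $\theta\ge\frac12$, we have $d\Delta\le\Delta^{1-1/\beta}$.

Let $D=\lfloor4^{-1/(2\theta\beta)}d\rfloor$, and let $R$ be the law of $D^{-\beta/2}x$ with $x$ uniform on $\{\pm1\}^D$. The $D$ eigenvalues equal $D^{-\beta}$, and the coordinates of $x$ are eigenfunctions. Draw $w\sim N(0,I/D)$ and put $u=\sqrt{2\Delta}\langle w,x\rangle$. With probability $1-o(1)$, $\|w\|^2\in[\frac12,2]$. In that case $|u|\le\frac12$ and $((1+u)R,(1-u)R)\in\mathcal P^b_\Delta$. The null is $P=Q=R$.

Generate the labels from $y_i\sim N(u(Z_i),L^{-2})$. This changes the law of what the test reads by at most $me^{-L^2/8}=o(1)$ in total variation. Let $X$ have rows $x_1,\dots,x_n$. Given $X$, the vector $Ly$ is $N(0,I)$ under the null and $N(0,\Sigma)$ under the mixture, where
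$$\Sigma=I+\frac{2\Delta L^2}DXX^\top.$$

Let $X_S$ consist of the rows in $S$, with singular values $s_1\ge s_2\ge\cdots$. We claim that, with probability $1-o(1)$,
$$\sum_{i\le j}s_i^2\le C(jm+jD+mk)\qquad\text{for all }|S|=m,\ j\le D.\tag{6.1}$$
If $k=d$, this follows from $\|X_S\|_F^2=mD$. Otherwise, the square root of the left side is the supremum of $\langle X_S,UV^\top\rangle$ over $U\in\mathbb R^{m\times j}$ with $\|U\|_F\le1$ and $V\in\mathbb R^{D\times j}$ with $\|V\|_{\rm op}\le1$. Each such variable is 1-subgaussian. Restricting $U$ and $V$ to $\frac14$-nets loses a factor of two and leaves at most $9^{j(m+D)}$ pairs. A union bound over these pairs, over $j$ and over the at most $n^m$ sets $S$ proves (6.1).

For adaptive tests, apply Lemma A.1 with $b_2=2\Delta L^2$ and $b_1=C\Delta L^2(1+mk/D)$. The Kullback–Leibler divergence is at most
$$CL^4\Delta^2(m+m^2k/d)=o(1).$$

For one-round tests, $S$ is fixed given $X$ and the randomization. The divergence is then at most $\frac14\|\Sigma_S-I\|_F^2$. By (6.1), $s_j^2\le C(m+D+mk/j)$. Summing squares over $j\le\min\{m,D\}$ bounds the divergence by
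$$CL^4\Delta^2\big(m+m^2/d+m^2k^2/d^2\big)=o(1).$$
For random labels no union over $S$ is needed, and the last term is absent.

In each case Pinsker's inequality shows that the average power is at most $\alpha+o(1)<1-\delta$. ∎

### 6.2 Proof of Theorem 3.2

We use Theorem 4.2(i), whose proof is independent of this one. If $n\ge1/\Delta$, then $D_n\ge d$, so that theorem gives the claim for random labels.

For the other claims, it suffices to treat each shell $\eta\le\|u\|_{L^2(R)}^2<2\eta$, $\eta=2^j\Delta\le1$, at level $\alpha/(3L)$. We then reject if any shell's test rejects. The quantities $m_{\rm one}$ and $m_{\rm ad}$ decrease with the separation, so this costs a factor $O(L)$.

Fix a shell, and let $d$ and $k$ now denote their values at separation $\eta$. If $k\le L^2$, random labels suffice. Otherwise keep $\min\{n,\lfloor e^d\rfloor\}$ observations, call this number $n$, and reset $k=\log n$. Then $L^2/2\le k\le d$. Hence $n$ exceeds every fixed power of $1/\Delta$, and $d\eta\le d^{1-\beta}=o(1)$.

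*Step 1: whitening.* Let $\hat R$ be uniform on $[n]$, $u_i=u(Z_i)$, $\hat\Sigma=\frac1n\sum_i\Phi(Z_i)\otimes\Phi(Z_i)$ and $\psi_i^0=(\hat\Sigma+d^{-\beta}I)^{-1/2}\Phi(Z_i)$. We work in the finite-dimensional span of these vectors. Clearly $\hat R(\psi^0\otimes\psi^0)\preceq I$ and $\|\psi^0_i\|^2\le2d^\beta$.

Take $f,F$ from Lemma A.2. By Lemma A.3(i) and the inequalities of Markov and Chebyshev, with probability at least $1-\delta/2$,
$$\hat R(\|\psi^0\|^2)\le C_1d,\qquad\hat R(u^2)\le C\eta,\qquad\|\hat R(u\psi^0)\|^2\ge\frac{\hat R(uf)^2}{\hat R(f^2)+d^{-\beta}\|F\|^2}\ge c\eta,$$
where $C_1\ge1$. Condition on such a pool.

Apply Lemma A.5(i) with $b=C_1d$ to obtain $(r,\psi)$. Put $w=r(u\psi)$ and $g_i=\langle w,\psi_i\rangle$. Then
$$r(\psi\otimes\psi)\preceq I,\qquad\|\psi_i\|^2\le C_1d,\qquad\|r\|_\infty\le\Delta^{-C}/n.$$
Also $\|w\|^2\le\hat R(u^2)$, so $|g_i|\le1$. The formulas in that lemma and the Cauchy–Schwarz inequality give
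$$r(ug)=\|w\|^2\ge c\eta,\qquad r(|ug|+g^2)\le C\eta,\qquad r(u^2\|\psi\|^2)\le Cd\eta.\tag{6.2}$$

*Step 2: the one-round test.* A *design* is a random probability vector $\mu$ on $[n]$ that the test can simulate. Its *value* is
$$\mathbb E\big[\mu(u)^2\,\mathbb 1\{\|\mu\|_\infty\le\Delta^7\}\big].$$
By Lemma A.6, a design of value at least $v\ge\Delta^2$ gives a test with $CL^5/v$ labels.

Let $0\preceq B\preceq I$ satisfy $r(\langle\psi,B\psi\rangle)\le k/4$. Apply Lemma A.5(i) to $(r,B^{1/2}\psi)$ with $b=k/4$, and let $\mathcal D(B)$ be the resulting posterior in Lemma A.5(ii). The new features have squared norm at most $k/16$, so $\mathbb E\|\mu\|_\infty^2\le\Delta^{-C}n^{-3/4}$. Therefore
$$\text{the value of }\mathcal D(B)\text{ is at least }\tfrac18\langle w,Bw\rangle-\Delta^3.\tag{6.3}$$
The choice $B=\frac k{4C_1d}I$ has value at least $c\eta k/d$. Taking the cheaper of this test and the random-label test proves the one-round claim.

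*Step 3: tilted posteriors.* Let $t=c_1\sqrt{k/d}/L$ with $c_1$ small, and define
$$\mu_y(i)\propto r_i\exp\big(t\langle y,\psi_i\rangle-\tfrac12t^2\|\psi_i\|^2\big).$$
Let $\iota\sim r$, let $\gamma$ be an independent standard Gaussian vector, and put $Y=t\psi_\iota+\gamma$. For $h\in\mathbb R$, set $\mu^h=\mu_{Y+(h/t)w}$. Then $\mu=\mu^0$ is the posterior of $\iota$, $\mathbb E\mu=r$, and $\mu^h\propto e^{hg}\mu$.

**Lemma 6.1.** *There is a set $\mathcal H$ of $O(L)$ numbers, not depending on $u$ and bounded in absolute value by $CL\sqrt{t/\eta}$, such that one of the following holds for some $h\in\mathcal H$.*

*(a) $\mathbb E\big[\mu^h(u)^2\,\mathbb 1\{\|\mu^h\|_\infty\le\Delta^7\}\big]\ge ct\eta/L$.*

*(b) $h\ne0$, and some $S\subset[n]$ satisfies $\big(\sqrt{\mathbb E\mu^h(S)}-\sqrt{r(S)}\big)^2\ge ch^2\eta/(tL^3)$.*

*Proof.* Let $W=\mu(|ug|+g^2)\le2$. By (6.2), for a small constant $c_2\le1$,
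$$\mathbb E\big[\mu(ug)\,\mathbb 1\{\mu(ug)\ge c_2W,\ W\ge c_2\eta\}\big]\ge c\eta.$$
By Lemma A.5(ii), the probability that $\|\mu\|_\infty>\Delta^8$ is smaller than every power of $\Delta$. Hence, for some dyadic $s\in[c_2\eta/2,2]$, the event
$$E=\{s\le W<2s,\ \ \mu(ug)\ge c_2s,\ \ \|\mu\|_\infty\le\Delta^8\}$$
has probability $q\ge c\eta/(sL)$.

Put $h_s=\sqrt{t/s}$ and $c_3=c_2/8$. Choose $J\asymp L$ with $e^{c_3(J-1)}\Delta^8/2\ge e^{c_3J/2}$. Let $\mathcal H$ consist of $0$, $h_s$ and $\pm Jh_s$, for all dyadic $s$ in the above range. Consider the condition
$$\mu\big(e^{h_s|g|}\,\mathbb 1\{h_s|g|>c_3\}\big)\le\Delta^8.\tag{6.4}$$

Suppose first that $E$ and (6.4) hold together with probability at least $q/2$. We have $|e^x-1-x|\le c_3|x|$ for $|x|\le c_3$, and $|e^x-1-x|\le e^{|x|}$ always. So, on this event,
$$\mu(ue^{h_sg})-\mu(u)\ge h_s(c_2s-2c_3s)-\Delta^8\ge c_2h_ss/2.$$
Moreover $\mu(e^{h_sg})\in[\frac13,3]$ and $\|\mu^{h_s}\|_\infty\le9\Delta^8$. One of $|\mu(u)|$ and $|\mu^{h_s}(u)|$ is therefore at least $c_2h_ss/8$. Since $qh_s^2s^2\ge ct\eta/L$, (a) holds for $h=0$ or $h=h_s$.

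Otherwise, for one sign, say $+$, the inequality $\mu(e^{h_sg}\mathbb 1\{h_sg>c_3\})>\Delta^8/2$ holds with probability at least $q/4$. Take $h=Jh_s$ and $S=\{h_sg>c_3/2\}$. On this event,
$$\mu(e^{hg}\mathbb 1_S)\ge e^{c_3(J-1)}\Delta^8/2\ge e^{c_3J/2}\ge\mu(e^{hg}\mathbb 1_{S^c}).$$
Thus $\mathbb E\mu^h(S)\ge q/8$. On the other hand, (6.2) gives $r(S)\le Ct\eta/s$, which is at most $q/32$ if $c_1$ is small. The square in (b) is then at least $q/32\ge ch^2\eta/(tL^3)$. ∎

The measures $\mu^h$ involve the unknown $w$. The first round supplies a substitute for it.

*Step 4: the first round.* Draw $m_1=\lceil L^4/(t\eta)\rceil$ indices $\iota_j\sim r$ independently and read their labels. The indices are distinct with probability $1-o(1)$, so we may treat the labeled draws as i.i.d.

Multiply the $j$-th label by the modulus of an independent standard normal variable, and call the result $z_j$. Given $\iota_j$, its density relative to $N(0,1)$ is $1+u_{\iota_j}\operatorname{sgn}z$. Its mean is $\sqrt{2/\pi}\,u_{\iota_j}$, and its divergence from $N(0,1)$ is at most $u_{\iota_j}^2$. The Gaussian transportation inequality $W_2^2\le2\,\mathrm{KL}$ (Talagrand, 1996) gives a coupling $z_j=N_j+e_j$ in which $N_j$ is standard normal given $\iota_j$ and $\mathbb E(e_j^2|\iota_j)\le2u_{\iota_j}^2$.

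Let $\hat S=m_1^{-1}\sum_j\psi_{\iota_j}\otimes\psi_{\iota_j}$. Since $\|\mathbb E\hat S\|\le1$, Oliveira (2010, Lemma 1) gives
$$\Pr(\|\hat S-\mathbb E\hat S\|>1)\le4m_1^2\exp\big(-cm_1/\max_i\|\psi_i\|^2\big).$$
This is $o(1)$ because $m_1\ge d^\beta$. Define
$$\xi=\frac{\sqrt{\pi/2}}{m_1}\sum_jz_j\psi_{\iota_j}+\gamma_1+\gamma_2,\qquad\gamma_1\sim N\Big(0,\frac{\pi(2I-\hat S)_+}{2m_1}\Big),\quad\gamma_2\sim N\Big(0,\frac{4-\pi}{m_1}I\Big),$$
where $\gamma_1,\gamma_2$ are drawn independently given the indices.

When $\hat S\preceq2I$, the terms containing $N_j$, $\gamma_1$ and $\gamma_2$ add up to an $N(0,4I/m_1)$ vector. The terms containing $e_j$ have mean $w$ and, by (6.2), total variance at most $Cd\eta/m_1$. Their deviation from $w$ is a shift of the independent vector $\gamma_2$, and so costs $O(\sqrt{d\eta})$ in total variation. At a total cost of $o(1)$, we may assume
$$\xi\sim N(w,4I/m_1).$$

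*Step 5: the second round.* For $|h|\le CL\sqrt{t/\eta}$, let $\tau_h^2=8h^2/(t^2m_1)\le CL^{-2}$. With a fresh standard Gaussian vector $\gamma'$, put
$$\zeta_h=(h/t)\xi+\sqrt{(1-\tau_h^2)/2}\;\gamma'\ \sim\ N\big((h/t)w,\,I/2\big).$$
The test can simulate $\zeta_h$ repeatedly from the same $\xi$.

After standardization, $\zeta_h$ and $\xi$ have squared correlation $\tau_h^2$. Gaussian hypercontractivity (Nelson, 1973) states that $\|\mathbb E[G(\zeta_h)|\xi]\|_2\le\|G(\zeta_h)\|_{1+\tau_h^2}$. If $0\le G\le1$, the right side is at most $(\mathbb EG)^{1/(1+\tau_h^2)}$. Applying this to $(G+\Delta^3)/2$ and using $\tau_h^2L=o(1)$, we obtain, uniformly in $h$ and $0\le G\le1$,
$$\sqrt{\operatorname{Var}\mathbb E[G(\zeta_h)|\xi]}=o(1)\big(\mathbb EG(\zeta_h)+\Delta^3\big).\tag{6.5}$$

We use two designs for each $h\in\mathcal H$. The first is $\mu_{t\psi_\iota+\zeta_h+\gamma/\sqrt2}$, whose unconditional law is that of $\mu^h$. In case (a), (6.5) shows that its value given $\xi$ is at least $ct\eta/L$ with probability $1-o(1)$.

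For the second, fix a vector $z$, draw $\iota'\sim\mu_{t\psi_\iota+z+\gamma/\sqrt2}$, and define
$$B(z)=\mathbb E\big[\mathbb E(\gamma|\iota')\otimes\mathbb E(\gamma|\iota')\big].$$
Jensen's inequality gives $B(z)\preceq I$. Every event $E$ satisfies $\|\mathbb E(\gamma|E)\|^2\le2\log(1/\Pr(E))$. Hence $\operatorname{Tr}B(z)$ is at most twice the entropy of $\iota'$, and so at most $2k$.

For $h\ne0$, let $\bar B_h$ be the average of $\mathbb E[B(\zeta_x)|\xi]$ over $x$ between $0$ and $h$. This matrix is a function of the pool and $\xi$. The second design is $\mathcal D(\bar B_h/8)$, which is admissible because $r(\psi\otimes\psi)\preceq I$.

In case (b), put $p(x)=\mathbb E\mu^x(S)>0$. Use the above construction of $\iota'$ with $z=\zeta_x$, so that $p(x)=\Pr(\iota'\in S)$. Differentiating the Gaussian density and applying the Cauchy–Schwarz inequality gives
$$p'(x)=\frac{\sqrt2}t\,\mathbb E\big[\langle w,\gamma\rangle\mathbb 1_S(\iota')\big],\qquad p'(x)^2\le\frac{2p(x)}{t^2}\,\mathbb E\langle w,B(\zeta_x)w\rangle.$$
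Integrating the derivative of $\sqrt p$ yields
$$\big(\sqrt{p(h)}-\sqrt{p(0)}\big)^2\le\frac{h^2}{2t^2}\,\mathbb E\langle w,\bar B_hw\rangle.$$
Thus $\mathbb E\langle w,\bar B_hw\rangle\ge ct\eta/L^3$. By (6.5) and Minkowski's inequality, $\langle w,\bar B_hw\rangle$ is at least half its mean with probability $1-o(1)$, and (6.3) applies.

In both cases, with probability $1-o(1)$, one of $O(L)$ designs has value at least $v=ct\eta/L^3$. Run the test of Lemma A.6 for all of them in the second round. The Type-I error is $O(L\Delta)$, and the two rounds use at most $L^C\sqrt{d/k}/\eta$ labels. ∎

### 6.3 Proof of Theorem 4.1

Limits are now taken as $n\to\infty$. We may round $\Delta$ up to a power of two. We may also assume $d\ge\Lambda^5$ and $16\Lambda^2\Delta\le1$. Otherwise $\Gamma(1)=d^\beta/\Delta$ is bounded by a power of $\Lambda$, and the theorem is vacuous for large $\kappa$.

Let $\max\{n^{1/\beta-1},16\Lambda^2\Delta\}\le p\le1$ and $n'=\lceil2np\rceil$. In the construction, each observation is nonzero with probability $p$.

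*Step 1: two Gaussian models.* Each model has a parameter $w\in\mathbb R^D$ and a matrix $X$ with $n'$ rows that are i.i.d. given $w$. In each, $Xw$ given $X$ is $N(0,G)$ for a matrix $G$. We show that, for a given $m'\le n'$ and with probability $1-o(1)$, there are $e_0,e_1,e_2\ge0$ such that, for all $|S|=m'$,
$$e_0I\preceq G_S\preceq(e_0+e_1)I,\qquad G_{ii}\le e_0+e_2,\qquad e_1e_2\le C\rho^2m'\Lambda^2/D.\tag{6.6}$$

*Model I.* Here $\rho=1$ and $\Lambda^2\le D\le n^2$. The rows are $N(0,I)$ and independent of $w\sim N(0,I/D)$, so $G=XX^\top/D$. Put $C_w=I$.

By Gaussian concentration and a union bound, with probability $1-o(1)$ the square roots of the eigenvalues of every $G_S$ lie within $x=C\sqrt{m'\Lambda/D}$ of 1, and $G_{ii}\le2$. If $x\le1$, take $e_0=(1-x)^2$ and $e_1=e_2=4x$. Otherwise take $e_0=0$, $e_1=4x^2$ and $e_2=2$.

*Model II.* Here $D=\lceil n'\Lambda\rceil$, $1/D\le\rho\le1$ and $\tau=\rho D$. The prior density of $w$ is proportional to $(1+\|w\|^2)^{-n'/2}e^{-\tau\|w\|^2/2}$, and the rows are $N(0,(I+ww^\top)^{-1})$. The determinant in the likelihood cancels the first factor of the prior. The posterior of $w$ is therefore $N(0,(\tau I+X^\top X)^{-1})$, and
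$$G=I-\tau(\tau I+XX^\top)^{-1}.$$

Projecting the rows on $w^\perp$ shows that $XX^\top\succeq(D/2)I$ with probability $1-o(1)$. In that case $0\preceq I-G\preceq2\rho I$.

The law of $X$ is invariant under left multiplication by orthogonal matrices. Given the spectrum of $G$, the variable $v^\top Gv$ for a fixed unit vector $v$ is thus a $4\rho$-Lipschitz function of a uniform point on the sphere of $\mathbb R^{n'}$. Its mean is $\bar g=\operatorname{Tr}(G)/n'$. Concentration on the sphere and a union bound over $\frac14$-nets of total size $(9n')^{m'}$ give $\|G_S-\bar gI\|\le C\rho\sqrt{m'\Lambda/n'}$ for all $S$. This proves (6.6).

The density of $\|w\|$ is proportional to $e^{-U}$, where
$$U(s)=-(D-1)\log s+\tfrac{n'}2\log(1+s^2)+\tfrac\tau2s^2,\qquad U''\ge\tau.$$
Its mode $s_0$ satisfies $D/2\le\tau s_0^2\le D$. Integration by parts gives $\mathbb E[(\|w\|-s_0)U'(\|w\|)]=1$, and hence $\mathbb E(\|w\|/s_0-1)^2\le2/D$.

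Put $C_w=(I+s_0^2ww^\top/\|w\|^2)^{-1}$. Replacing the covariance of the rows by $C_w$ changes the law of $(w,X)$ by $O(n'/D)=o(1)$ in squared Hellinger distance.

In both models, choose an orthonormal basis $v_1=w/\|w\|,v_2,\dots,v_D$ as a measurable function of $w$. The corresponding eigenvalues of $C_w$ are $\rho_1\in[\rho/2,1]$ and $\rho_2=\dots=\rho_D=1$, which do not depend on $w$. With probability $1-o(1)$, $w^\top C_ww\in[\frac14,2]$.

*Step 2: a finite domain.* Draw $\xi_1,\dots,\xi_{N_0}\sim N(0,I_D)$ independently of $w$, where $N_0=n^b$ and $b$ is a large fixed integer. Let $\ell_w\le\sqrt{2D}$ be the density of $N(0,C_w)$ relative to $N(0,I)$, and let $\chi_w(x)=\mathbb 1\{|\langle w,x\rangle|\le\Lambda\}$. Let $f_w(x)$ list the orthonormal Hermite polynomials of degree at most two in $C_w^{-1/2}x$, beginning with the constant. Set
$$H_w=\frac1{N_0}\sum_l(\ell_w\chi_wf_wf_w^\top)(\xi_l).$$
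Call $w$ *good* if
$$w^\top C_ww\in[\tfrac14,2],\qquad\max_{j,l}|\langle v_j,\xi_l\rangle|\le\Lambda,\qquad\|H_w-I\|\le N_0^{-1/3}.$$
Under the first condition, $H_w$ has bias at most $n^Ce^{-\Lambda^2/8}$ and total variance at most $n^C/N_0$, with $C$ independent of $b$. Hence $w$ is good with probability $1-o(1)$.

Let $\mathbf e=(1,0,\dots,0)^\top$. For good $w$, give $\xi_l$ the weight
$$N_0^{-1}(\ell_w\chi_w)(\xi_l)\,\langle H_w^{-1}\mathbf e,f_w(\xi_l)\rangle.$$
Since $\|f_w(\xi_l)\|\le n^C$, the last factor is $1+O(n^{-3})$ for large $b$. The weighted sum of $f_w$ equals $\mathbf e$. The weights thus form a probability measure $R_w^\circ$ with mean zero and covariance exactly $C_w$. For other $w$, use uniform weights.

Draw $n'$ indices from these weights, and let $X$ collect the corresponding points. Compare this with the experiment that picks $n'$ distinct uniform indices, places independent $N(0,C_w)$ points there, and places $N(0,I)$ points elsewhere. When $w$ is good and the indices are distinct, the joint density of the parameter, domain and indices in the first experiment is at most $1+o(1)$ times that in the second. This event has probability $1-o(1)$ in the first experiment. The two joint laws are therefore within $o(1)$ in total variation.

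By averaging, we can now fix the domain so that:

- $w$ is good and (6.6) holds, with probability $1-o(1)$;
- the expected total variation distance between the posterior law of $Xw$ and $N(0,G)$ is $o(1)$.

*Step 3: the alternatives.* Let $J_j$ be the power of two in $[\Lambda^2/\rho_j,2\Lambda^2/\rho_j)$, so that $\sum_jJ_j\le6D\Lambda^2$. Let $h_j$ be uniform on the signed coordinate vectors of $\mathbb R^{J_j-1}$, multiplied by $\sqrt{J_j-1}$. Put $\nu=(6D\Lambda^2)^{-\beta}$. Under $R_w$, an observation is $0$ with probability $1-p$. Otherwise it is
$$\sqrt{\nu/p}\;\big(\xi,\sqrt{\rho_1}h_1,\dots,\sqrt{\rho_D}h_D\big),\qquad\xi\sim R_w^\circ,$$
with independent components. Every such point has squared norm at most $(6D\Lambda^2)^{1-\beta}/p$. This is at most 1 in Model II, since $D\ge np$ and $p\ge n^{1/\beta-1}$. We use Model I only with $p=1$.

Let $a^2=4\Delta/p$. Put $u=a\langle w,\xi\rangle$ at the nonzero points and $u(0)=0$. For good $w$, we have $|u|\le\frac12$ on the support and $\|u\|_{L^2(R_w)}^2\in[\Delta,8\Delta]$. The eigenvalues are $\nu\rho_j$, each repeated $J_j$ times, so $\lambda_i\le i^{-\beta}$. The function $u$ is an eigenfunction with eigenvalue $\nu\rho_1$. Therefore $((1+u)R_w,(1-u)R_w)\in\mathcal P_\Delta$ provided
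$$\rho\ge C_0(D\Lambda^2/d)^\beta,\qquad C_0=2\cdot6^\beta8^{1/(2\theta)}.\tag{6.7}$$

Suppose $p=1$. For each $j$, the function $\langle v_j,\xi\rangle/\sqrt{\rho_j}$ and the coordinates of $h_j$ are $J_j$ orthonormal eigenfunctions with a common eigenvalue. They are bounded by $\sqrt{J_j}$ on the whole domain, and at most two are nonzero at any point. Mixing them with a normalized Hadamard matrix, a classical way to flatten an orthonormal system (cf. Olevskii, 1975), gives eigenfunctions bounded by 2. So the pair belongs to $\mathcal P^b_\Delta$.

*Step 4: indistinguishability.* As the null, use $P=Q=R_w$ with the same random $w$. The pool then has the same law under both hypotheses. The variables $h_j$ and the positions of the zeros are independent of $w$, and with probability $1-o(1)$ there are at most $n'$ nonzero observations.

Generate the labels of these observations from $y\sim N(aXw,\Lambda^{-2}I)$. By Step 2, up to $o(1)$ in total variation, $y$ given the pool is $N(0,\Lambda^{-2}I+a^2G)$. Fair labels are generated by $N(0,(\Lambda^{-2}+a^2e_0)I)$. By (6.6) and Lemma A.1, a test that reads at most
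$$m'\le\frac{p\sqrt D}{\Delta\rho\Lambda^4}\tag{6.8}$$
labels of nonzero observations faces a divergence of at most $Cm'^2a^4\rho^2\Lambda^6/D\le C\Lambda^{-2}$. Its average power is at most $\alpha+o(1)$.

*Step 5: the parameters.* Let $m_p=\Lambda^{-3\beta-6}\Gamma(np)$. We claim that adaptive tests with $m\le pm_p$ and random-label tests with $m\le m_p$ do not detect $\mathcal P_\Delta$, nor $\mathcal P^b_\Delta$ if $p=1$. Let $\rho_*$ be the right side of (6.7) at $D=\lceil n'\Lambda\rceil$.

If $\rho_*\le1$, use Model II with $\rho=\max\{\rho_*,1/D\}$. When $\rho=1/D$, (6.8) permits $m'=n'$, so all tests fail. When $\rho=\rho_*$, the right side of (6.8) is at least $cp\Lambda^{-3\beta-4}\Gamma(np)\ge\Lambda pm_p$. This covers adaptive tests. By Markov's inequality, a random-label test reads at most $\Lambda pm$ labels of nonzero observations with probability $1-o(1)$, so it is covered too.

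If $\rho_*>1$, then $np\ge cd/\Lambda^3$ and $m_p\le C\Lambda^{-6}\sqrt d/\Delta$. Use Model I with $p$ replaced by 1 and $D=\lfloor C_0^{-1/\beta}d/\Lambda^2\rfloor$. Then (6.7) holds, and (6.8) permits $c\Lambda^{-5}\sqrt d/\Delta$ labels. This proves the claim.

Taking $p=1$ gives (ii). Taking $p=\min\{1,16\Lambda^2D_n/n\}$ gives (i), and also the bound for the second term of $\Gamma_{\rm ad}$. The first condition in (iii) is (i) with $m=n$. ∎

### 6.4 Proof of Theorem 4.2

Since $\Gamma\ge1$, we may assume $n$ is large. Use the last $q=\lfloor n/2\rfloor$ observations, without labels, to form $V$, $K_D$ and $\ell_D$ as in Lemma A.3. Note that $\ell_D$ increases with $D$.

*Strata.* For a small constant $c_0$, let $D^{(0)}=\min\{d,c_0D_n\}$ in (i) and (iii), and $D^{(0)}=\min\{d,c_0n\}$ in (ii). Put $D^{(j)}=2^jD^{(0)}$. In (i) and (ii), set $J=0$. In (iii), let $J$ be the largest index with $D^{(J)}\le\min\{n,d\}$. Define
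$$B_j=\{\ell_{D^{(j)}}\le1<\ell_{D^{(j+1)}}\}\ \ (j<J),\qquad B_J=\{\ell_{D^{(J)}}\le1\},\qquad B_*=\{\ell_{D^{(0)}}>1\}.$$
Let $\omega_j=\frac14(1+\min\{j,J-j\})^{-2}$, so that $\sum_j\omega_j\le1$. Put $n_j=\lceil C_2\alpha^{-1/2}\omega_j^{-3}\Gamma(D^{(j)})\rceil$ with $C_2$ large. Because $\Gamma(D^{(j)})$ decreases geometrically, the hypotheses ensure $n_j\le n/2$.

*The test.* For each $j$, read the labels of those among the first $n_j$ observations that fall in $B_j$. With $K^j=K_{D^{(j)}}\mathbb 1_{B_j\times B_j}$, set
$$S_j=\sum_{i\ne l\le n_j}\epsilon_i\epsilon_lK^j(Z_i,Z_l),\qquad W_j^2=2\sum_{i\ne l\le n_j}K^j(Z_i,Z_l)^2.$$
Thus $S_j$ is a Tikhonov-regularized statistic of the kind used by Hagrass et al. (2024), restricted to $B_j$. Reject if $S_j>W_j/\sqrt{\alpha\omega_j}$ for some $j$. Under $H_0$ and given the pool, $S_j$ has mean zero and variance $W_j^2$, so the level is at most $\alpha$.

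*The budget.* In (i) and (ii), $n_0\le m$. In (iii), Lemma A.3(ii) bounds the expected number of requests by
$$n_J+C\sum_{j<J}n_jD^{(j)}/n.$$
For $D\le d$, $D\Gamma(D)$ is proportional to $D^{3/2-\beta}$. The sum is therefore dominated by an endpoint if $\beta\ne\frac32$, and the expected number is $O(\alpha^{-1/2}\Gamma_{\rm ad})$. If $\beta=\frac32$, there is an extra factor $O(\Lambda^7)$. When more than $m$ labels would be needed, accept $H_0$ without reading any. By Markov's inequality this has probability at most $\delta/4$.

*The power.* Let $\eta=\|u\|^2_{L^2(R)}$, and take $f,F$ from Lemma A.2. We first show that
$$\mathbb E\int_{B_*}u^2\,dR\le Cc_0\eta.$$
In (ii), this follows from Lemma A.4. In (i) and (iii), if $D_n=n^{1/\beta}$, then $B_*$ is empty because $\ell_D\le2D^\beta/q$. If $D_n=n\Delta$, it follows from Lemma A.3(ii) and $|u|\le1$.

By Markov's inequality and Lemma A.3(iii), the following hold together with probability at least $1-\delta/2$:
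$$\int_{B_*}u^2\,dR\le\frac\eta{16},\qquad\langle F,VF\rangle\le Cn\eta,\qquad v_j^2:=\iint(K^j)^2\,dR\,dR\le\frac{CD^{(j)}}{\omega_jn^2}\ \text{ for all }j.$$
Condition on such a value of $V$. Since $\int uf\,dR\ge\eta/2$ and $|\int_{B_*}uf\,dR|\le\eta/4$, some $j$ satisfies $\int_{B_j}uf\,dR\ge\omega_j\eta/4$.

Write $D=D^{(j)}$ and $\Psi=(V+qD^{-\beta}I)^{-1/2}\Phi\,\mathbb 1_{B_j}$. Then
$$\zeta:=\Big\|\int u\Psi\,dR\Big\|^2\ge\frac{(\int_{B_j}uf\,dR)^2}{\langle F,(V+qD^{-\beta}I)F\rangle}\ge\frac{c\,\omega_j^2\Delta}n\Big(\frac Dd\Big)^\beta.$$
The operator $\int\Psi\otimes\Psi\,dR$ has Hilbert–Schmidt norm $v_j$. Hence
$$\mathbb ES_j=n_j(n_j-1)\zeta,\qquad\operatorname{Var}S_j\le4n_j^3\zeta v_j+2n_j^2v_j^2,\qquad\mathbb EW_j^2\le2n_j^2v_j^2.$$
Our choice of $n_j$ gives $n_j\zeta\ge cC_2v_j/\sqrt{\alpha\omega_j}$. For large $C_2$, the inequalities of Chebyshev and Markov show that $S_j>W_j/\sqrt{\alpha\omega_j}$ with conditional probability at least $1-\delta/4$. ∎

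### 6.5 Proofs of Corollaries 3.3 and 4.3

The displayed rates follow by solving $m=m_{\rm ad}$, $m=m_{\rm one}$ and $m=\Gamma(n)$ for $\Delta$.

Two labeled samples of sizes $N$ and $M$ can simulate a fully labeled pool of size $\min\{N,M\}$. Conversely, a fully labeled pool of size $3\max\{N,M\}$ contains two such samples with probability $1-o(1)$. The last claim of Corollary 4.3 therefore follows by taking $m=n\asymp N+M$. ∎

## A Technical results

**Lemma A.1.** *Let $\Sigma$ be positive definite, with $\Sigma_{ii}\le1+b_2$ for all $i$ and $I\preceq\Sigma_S\preceq(1+b_1)I$ for all $|S|=m$. Suppose $mb_1b_2\le\frac14$. For any rule that adaptively reads $m$ coordinates of a vector $y$, the Kullback–Leibler divergence of its transcript under $N(0,\Sigma)$ from that under $N(0,I)$ is at most $mb_1b_2$.*

*Proof.* Since $\operatorname{Tr}(\Sigma_S-I)\le mb_2$, we may assume $b_1\le mb_2$, and hence $b_1\le\frac12$. Condition on the randomization of the rule. Let $\mathcal F_j$ be generated by the first $j$ readings, let $S$ be the final set, and put $T=I-\Sigma_S^{-1}$. The divergence is finite and satisfies
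$$2\,\mathrm{KL}=\mathbb E\big[y_S^\top Ty_S-\log\det\Sigma_S\big].$$

Let $i$ be the $j$-th index read, and let $N(a,v)$ be the law of $y_i$ given $\mathcal F_{j-1}$. For any set $S'$, the coordinates in $S'$ of $\mathbb E(\Sigma^{-1}y|y_{S'})$ equal $\Sigma_{S'}^{-1}y_{S'}$. Adaptive selection does not alter these conditional laws. The tower property therefore gives
$$\mathbb E\big[(Ty_S)_i\,|\,\mathcal F_j\big]=y_i-(y_i-a)/v.$$
Given $\mathcal F_{j-1}$, the second moment of the right side is
$$a^2+(v-1)^2/v\ge a^2+v-1-\log v,$$
and the last expression is twice the conditional divergence at step $j$. By the chain rule, Jensen's inequality and $0\preceq T\preceq b_1I$,
$$2\,\mathrm{KL}\le\mathbb E\|Ty_S\|^2\le b_1\,\mathbb E\,y_S^\top Ty_S\le b_1(2\,\mathrm{KL}+mb_2).$$
Rearranging proves the result. ∎

**Lemma A.2.** *Let $(P,Q)\in\mathcal P_\Delta$ and $\eta=\|u\|_{L^2(R)}^2$. There is $f=\langle F,\Phi(\cdot)\rangle$ with*
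$$\eta/2\le\int uf\,dR=\|f\|^2_{L^2(R)}\le\eta,\qquad\|F\|^2\le C\eta^{1-\frac1{2\theta}}\le C\eta d^\beta.$$

*Proof.* Project $u$ on the eigenfunctions with $\lambda_i\ge(\eta/2)^{1/(2\theta)}$. By the source condition, the remainder has squared norm at most $\eta/2$. The projection equals $h-\mathbb E_Rh$ for some $h$ with $\|h\|_{\mathscr H}^2\le\eta(2/\eta)^{1/(2\theta)}$. Take $F=(h,-\mathbb E_Rh)$ and note that $|\mathbb E_Rh|\le\|h\|_{\mathscr H}$. ∎

**Lemma A.3.** *Suppose $\lambda_i\le i^{-\beta}$. Let $Z_1',\dots,Z_q'\sim R$ be independent, $q\ge2$, and $V=\sum_i\Phi(Z_i')\otimes\Phi(Z_i')$. For $D\ge1$, define*
$$K_D(x,x')=\langle\Phi(x),(V+qD^{-\beta}I)^{-1}\Phi(x')\rangle,\qquad\ell_D(x)=K_D(x,x).$$
*Then the following hold.*

*(i) $\mathbb E\operatorname{Tr}[V(V+qD^{-\beta}I)^{-1}]\le CD$.*

*(ii) $\mathbb E\,R(\ell_D>1)\le CD/q$.*

*(iii) $\mathbb E\iint_{\{\ell_D\le1\}^2}K_D^2\,dR\,dR\le CD/q^2$.*

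*Proof.* Let $G$ be the Gram matrix of the features of $q'\le2q$ independent observations, and put $H=G(G+qD^{-\beta}I)^{-1}$. The second moment operator of $\Phi$ is a rank-one perturbation of an operator with eigenvalues $\lambda_i$. Concavity and interlacing give
$$\mathbb E\operatorname{Tr}H\le1+\sum_i\frac{2\lambda_i}{2\lambda_i+D^{-\beta}}\le CD,$$
which proves (i).

Add one observation $Z$ to the sample. Its diagonal entry in $H$ is $\ell_D(Z)/(1+\ell_D(Z))$. By exchangeability this has mean at most $CD/q$, which gives (ii).

Now add two observations, and let $T$ be their $2\times2$ matrix of values of $K_D$. Their off-diagonal entry in $H$ is $T_{12}/\det(I+T)$, and the determinant is at most 4 when $T_{11},T_{22}\le1$. Exchangeability and $\|H\|_F^2\le\operatorname{Tr}H$ give (iii). ∎

The next proof uses multilevel Monte Carlo approximation, as in Krieg (2019).

**Lemma A.4.** *In Lemma A.3, suppose also that $\sup_i\|\phi_i\|_\infty\le A$, that $q$ is large and that $D\le cq$. Then $\mathbb E\ell_D(x)\le CD/q$ for $R$-almost every $x$.*

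*Proof.* We use the identity
$$\ell_D(x)=\min_{a\in\mathbb R^q}\Big\{\|a\|^2+\frac{D^\beta}q\Big\|\Phi(x)-\sum_la_l\Phi(Z_l')\Big\|^2\Big\}.$$
Put $\tilde\phi_0=1$, and note that $|\tilde\phi_i|\le2A$. Almost surely, the second squared norm is at most $C\sum_{i\ge0}(i+1)^{-\beta}r_i^2$, where $r_i=\tilde\phi_i(x)-\sum_la_l\tilde\phi_i(Z_l')$.

For $0\le j\le J=\lfloor\log_2D\rfloor$, let $d_j=\lceil D2^{-j}\rceil$, and put $d_{J+1}=0$. Take disjoint batches of sizes $q_j=\lfloor q/(2(j+1)^2)\rfloor$. Start with $a=0$. At stage $j$, form $g_j=\sum_{i<d_j}r_i\tilde\phi_i$ from the current residuals, and set $a_l=g_j(Z_l')/q_j$ on batch $j$.

The new $i$-th residual has conditional mean $r_i\mathbb 1\{i\ge d_j\}$. Its expected conditional variance is at most $e_j=4A^2\,\mathbb E\|g_j\|^2_{L^2(R)}/q_j$. Thus $e_0\le CD/q$, and for small $c$,
$$e_j\le4A^2d_je_{j-1}/q_j\le2^{-\beta}e_{j-1}.$$
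At the end, $\mathbb E\|a\|^2\le\sum_je_j\le CD/q$ and
$$\mathbb Er_i^2\le4A^2\,\mathbb 1\{i\ge d_0\}+\sum_je_j\mathbb 1\{i\ge d_{j+1}\}.$$
Consequently,
$$\sum_i(i+1)^{-\beta}\mathbb Er_i^2\le CD^{1-\beta}+C\sum_je_j(D2^{-j})^{1-\beta}\le CD^{1-\beta},$$
and the result follows. ∎

Part (i) below is the usual change of density by leverage (e.g., Cohen and Migliorati, 2017). The lower bound in part (ii) is the comparison with a linear estimator used by El Alaoui and Montanari (2022).

**Lemma A.5.** *Let $r$ be a probability vector on $[n]$, and let $\psi_i$ be Euclidean vectors with $r(\psi\otimes\psi)\preceq I$.*

*(i) Suppose $r(\|\psi\|^2)\le b$. Put $a_i=1+\|\psi_i\|^2/b$, $r_i'=r_ia_i/r(a)$ and $\psi_i'=\psi_i/a_i$. Then*
$$r(a)\in[1,2],\qquad r'(u\psi')=\frac{r(u\psi)}{r(a)},\qquad r'(\psi'\otimes\psi')\preceq I,\qquad\|\psi'_i\|^2\le\frac b4.$$

*(ii) Let $\iota\sim r$, let $\gamma$ be an independent standard Gaussian vector, and let $\mu$ be the law of $\iota$ given $Y=\psi_\iota+\gamma$. Then*
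$$\mathbb E\mu=r,\qquad\mathbb E\mu(u)^2\ge\tfrac12\|r(u\psi)\|^2,\qquad\mathbb E\|\mu\|_\infty^2\le\|r\|_\infty\,e^{4\max_i\|\psi_i\|^2}.$$

*Proof.* Part (i) follows by substitution. For (ii), put $w=r(u\psi)$. Then $\mathbb E[\mu(u)\langle w,Y\rangle]=\|w\|^2$ and $\mathbb E\langle w,Y\rangle^2\le2\|w\|^2$, so the Cauchy–Schwarz inequality gives the lower bound.

Let $p_i$ be the density of $N(\psi_i,I)$. By convexity of $x\mapsto1/x$,
$$\mathbb E\sum_i\mu_i^2=\sum_ir_i^2\int\frac{p_i^2}{\sum_jr_jp_j}\le\sum_{i,j}r_i^2r_j\,e^{\|\psi_i-\psi_j\|^2},$$
which gives the last claim. ∎

The allocation over scales in the final lemma is Levin's work investment strategy (see Goldreich, 2017).

**Lemma A.6.** *Let $\Delta$ be small and $\Delta^2\le v\le1$. Condition on the pool and on at most $\Delta^{-3}$ labels already read. For every design there is a test that requests at most $CL^5/v$ labels in one round and has Type-I error at most $\Delta$. If the design has value at least $v$, the test rejects with probability $1-o(1)$.*

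*Proof.* For each dyadic $s\in[v/4,1]$, draw $\lceil L^2s/v\rceil$ independent copies of $\mu$, and discard those with $\|\mu\|_\infty>\Delta^7$. From each remaining copy draw $\lceil L^2/s\rceil$ indices. Reject if, for some copy, the average label exceeds $\sqrt s/2$ in absolute value. This uses at most $CL^5/v\le\Delta^{-3}$ labels.

With probability $1-o(\Delta)$, no index is drawn twice or was read earlier. We may therefore treat the labels from each copy as i.i.d. with mean $\mu(u)$. By Hoeffding's inequality, all averages are at distance less than $\sqrt s/2$ from their means, except with probability $2\Delta^{-3}e^{-L^2/8}$. This proves the bound on the Type-I error.

If the value is at least $v$, some $s$ satisfies
$$\Pr\big(\mu(u)^2\ge s,\ \|\mu\|_\infty\le\Delta^7\big)\ge\frac{cv}{sL}.$$
Such a copy is drawn with probability at least $1-e^{-cL}$, and the test then rejects on the event above. ∎
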